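# Safe Reinforcement Learning with Kernel Predictive State Representations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns safe reinforcement learning (RL) under partial observation. Cheng, Chen, Varga and Hu state that, in an undercomplete system, a kernel Predictive State Representation (PSR) learned from polynomially many samples yields an $\epsilon$-suboptimal policy that violates no risk constraint by more than $\epsilon$. We give a short, self-contained proof. Multiplying the normal equation by the inverse population covariance bounds each regression error by the deviation of a single sample mean, so no random matrix theory is needed. The sample bound is smaller than the original one, allows learned link functions, and controls the true as well as the estimated value and risks. The policy must be selected with a small tolerance on the empirical constraints, and we show that the guarantee can fail without it.

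## 1 Introduction

In safe RL, an agent maximizes its expected reward while keeping several expected risks below given thresholds. When the state is hidden, these quantities must be predicted from past actions and observations. A kernel PSR makes the prediction with a linear operator between feature spaces, which can be learned by regression even when the action and observation spaces are infinite.

The main theorem of Cheng, Chen, Varga and Hu [1, Theorem 4] is a guarantee for this method. It says that, with probability at least $1-\delta$, the learned policy $\tilde\pi$ and an optimal safe policy $\pi^*$ satisfy

$$
\tilde V^{\tilde\pi}(h)\ge V^{\pi^*}(h)-\epsilon,\qquad \tilde C_i^{\tilde\pi}(h)\le \bar C_i+\epsilon \tag{1}
$$

for every history $h$ and constraint $i$. Here $\tilde V,\tilde C_i$ are the estimated value and risks. The stated sample size is $\tilde{\mathcal O}\big((n_1n_2)^2n_3\,\bar c\,\log^3(2/\delta)\big)$, where $n_1,n_2,n_3$ are the dimensions of the observation, action and history features and $\bar c$ is a scale constant. The dependence on $\epsilon$, on the regularity constant $\gamma$ and on the link functions is left implicit.

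The argument in [1] lists six probabilistic lemmas, including the McDiarmid, matrix Chernoff and matrix Bernstein inequalities. It continues through two propositions, a corollary and three intermediate theorems, the last of which is stated without a detailed proof. This raises a question:

> *How much probability theory does the guarantee require?*
>
> *One tail bound for the length of a sample mean, which follows from the convexity of a scalar function.*

**Related work.** PSRs were introduced in [2] and embedded in Hilbert space in [3]. Hefny, Downey and Gordon [4] learned the controlled version by regressing future observations on a tensor product of history and action features. Link functions come from Uehara et al. [5]. Zaccaria et al. [6] recently treated finite constrained partially observable systems under the different assumption of filter stability. We know of no later proof of the theorem of [1].

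General analyses of ridge regression offer other routes to the statistical step. Hsu, Kakade and Zhang [7] combine a matrix tail inequality for the empirical covariance with a separate bound for the noise. Mourtada and Rosasco [8] avoid matrix concentration, but obtain bounds in expectation. Direct perturbation arguments, as in [9], bound two deviations and control the inverse of the empirical covariance. In the present setting they cost a factor $\gamma^{-2}$, which is never smaller than the factor $d/\gamma$ below.

The closest argument to ours is that of Caponnetto and De Vito [10], from whom we take the idea of multiplying the covariance error on one side by a population inverse. They treat the covariance and the noise separately and combine them through a Neumann series. We place both in one sample mean and never invert the empirical covariance. Our tail bound is a special case of the inequality of Pinelis and Sakhanenko [11]. We prove it using their hyperbolic cosine potential and the convexity of $\cosh\sqrt{\,\cdot\,}$, a device also used in [12, Lemma C.1]. Relaxing empirical constraints is standard for constrained Markov decision processes [13].

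These ingredients are known. The contributions of this paper are:

- a proof of (1) from one identity and one tail bound, both derived here, with no random eigenvalue estimate, shifted operator, Bellman contraction or saddle point;
- an explicit sample bound that also covers fitted link functions and the true value and risks;
- two examples showing that a constraint tolerance and a factor $\gamma^{-1}\epsilon^{-2}$ are needed.

The whole proof consists of Lemma 1, Section 5.2 and Appendix A.

## 2 Preliminaries

### 2.1 Notation

Write $[N]=\{1,\dots,N\}$. Vectors and matrices may be real or complex. We use the real inner product $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}(A^*A')$ and its norm $\|\cdot\|$, the Euclidean or Frobenius norm. The dataset has size $n$, written $|K|$ in [1], and $\tilde{\mathbb E}$ is the average over it.

### 2.2 Safe Reinforcement Learning with PSRs

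A *history* $h$ records the actions and observations so far. After $h$, the agent executes a block $a=a_{t-1:t+W-1}$ of actions. The system passes through latent states $s=s_{t:t+W}$ and emits observations $o=o_{t:t+W}$. The accumulated reward and risks are

$$
R_0=\sum_{t'=t}^{t+W}r(s_{t'}),\qquad R_i=\sum_{t'=t}^{t+W}c_i(s_{t'}),\quad i\in[N].
$$

As in [1, Section 2.3], a policy $\pi$ assigns to $h$ a distribution $\pi(h)$ over action blocks. Policies range over an arbitrary class $\Pi$. Put

$$
C_i^\pi(h)=\mathbb E_{a\sim\pi(h)}\,\mathbb E[R_i\mid h,do(a)]\quad(0\le i\le N),\qquad V^\pi=C_0^\pi .
$$

A policy is *safe at $h$* if $C_i^\pi(h)\le\bar C_i$ for all $i\in[N]$. The task is to maximize $V^\pi(h)$ over safe policies, separately at each history.

## 3 Kernel Embedding of PSRs

Let $\phi^{\mathcal O}(o),\phi^{\mathcal A}(a),\phi^H(h)$ be features of norm at most one, with dimensions $d_1,d_2,n_3$. Set

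$$
x=\phi^H(h)\otimes\phi^{\mathcal A}(a),\qquad y=\phi^{\mathcal O}(o),\qquad z=\phi^H(h)\otimes y .
$$

The hypotheses of [1] are spread over its text and appendices. We collect them here in precise form.

**Assumption 1. (Forward operator)** There is a matrix $T$ with $\mathbb E[y\mid h,do(a)]=Tx$ for all $h,a$.

This is the extended forward operator $\Sigma_{\mathcal O,o\mid\mathcal A,a,H}$ of [1, Section 4.1]. Since $Tx$ is a mean of $y$, we always have $\|Tx\|\le1$.

**Assumption 2. (Undercompleteness)** There are latent features $\phi^{\mathcal S}$ and row vectors $\varsigma_i$ with $R_i=\varsigma_i\phi^{\mathcal S}(s)$. Some matrix $L$ satisfies at least one of

$$
\text{(a)}\ \ \mathbb E[Lz\mid h,do(a),s]=\phi^{\mathcal S}(s),\qquad
\text{(b)}\ \ \mathbb E[\phi^{\mathcal S}(s)\mid h,do(a),o]=Lz .
$$

In [1], $L$ is $\Sigma_{\mathcal S\mid\mathcal O,H}$ and has both properties. Appendix A there makes it a left inverse of the emission operator, and Section 3.2 defines it as a conditional mean operator.

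We call $g_i=\varsigma_iL$ the *link functions* and fix $B>0$ with $\|g_i\|\le B$ for all $i$. They may be *known*, or *fitted* to the observed returns as in [1, Section 5.3]. For fitted links we use property (b) and require $|R_i|\le B$.

**Assumption 3. (Sampling and regularity)** The data are $n$ independent windows. In each, $(h,a)$ is drawn from a fixed law and $a$ is then executed. For some $\gamma>0$ we have $\mathbb E[xx^*]\succeq\gamma I$. For fitted links, also $\mathbb E[zz^*]\succeq\gamma I$.

Independent samples, bounded kernels and $\gamma$-regular covariances are the standing conditions of [1, Appendix C].

## 4 Forward Operator and Function Approximation

**Lemma 1. (Bilinear form of the value/risk functions)** For all $\pi$, $h$ and $0\le i\le N$,

$$
C_i^\pi(h)=\mathbb E_{a\sim\pi(h)}\big[g_i\big(\phi^H(h)\otimes Tx\big)\big]. \tag{2}
$$

In particular, $|C_i^\pi(h)|\le B$.

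*Proof.* By the tower property, either part of Assumption 2 gives

$$
\mathbb E[\phi^{\mathcal S}(s)\mid h,do(a)]=L\,\mathbb E[z\mid h,do(a)]=L\big(\phi^H(h)\otimes Tx\big).
$$

Apply $\varsigma_i$ and average over $a$. ∎

## 5 Main Algorithm and Theorems

### 5.1 Estimation of the Operator and the Policy

For $\lambda\ge0$, a *ridge estimate of $y$ on $x$* is any minimizer $\tilde T$ of $A\mapsto\tilde{\mathbb E}\|y-Ax\|^2+\lambda\|A\|^2$. Equivalently, it solves the normal equation

$$
\tilde{\mathbb E}\big[(y-\tilde Tx)x^*\big]=\lambda\tilde T. \tag{3}
$$

This is the estimator of [1, Theorem 1]. For known links, let $\tilde g_i=g_i$. For fitted links, let $\tilde g_i$ be a ridge estimate of $R_i$ on $z$, computed from the same data. Substituting in (2) gives

$$
\tilde C_i^\pi(h)=\operatorname{Re}\,\mathbb E_{a\sim\pi(h)}\big[\tilde g_i\big(\phi^H(h)\otimes\tilde Tx\big)\big],\qquad \tilde V^\pi=\tilde C_0^\pi . \tag{4}
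$$

At history $h$, consider the problem

$$
\text{maximize }\ \tilde V^\pi(h)\quad\text{subject to}\quad \tilde C_i^\pi(h)\le\bar C_i+\epsilon/3,\quad i\in[N]. \tag{5}
$$

The algorithm returns any feasible $\tilde\pi$ whose objective is within $\epsilon/3$ of the supremum. If (5) is infeasible, it reports that no policy is safe at $h$.

### 5.2 Error Bounds and Sample Complexity

Theorems 1 and 2 are proved in Appendix A. The first is stated for a general pair $(x,y)$, so that it also applies to the link functions.

**Theorem 1. (Error bound of a conditional operator)** Let $x,y$ be random vectors of norm at most one, with $\dim x\le d$, $\mathbb E[y\mid x]=Tx$ and $\mathbb E[xx^*]\succeq\gamma I$. Let $0<\alpha\le1$ and $0\le\lambda\le\alpha\gamma^{3/2}/3$. A ridge estimate from $n$ independent copies of $(x,y)$ satisfies

$$
\mathbb P\big(\|\tilde T-T\|>\alpha\big)\le2\exp\Big(-\frac{n\gamma\alpha^2}{72\,d}\Big).
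$$

From now on, $d=d_2n_3$ for known links and $d=\max(d_1,d_2)\,n_3$ for fitted links.

**Theorem 2. (Error bound of the value/risk functions)** Suppose Assumptions 1–3 hold. Let $0<\epsilon\le B$ and $0<\delta<1$. Suppose that the sample size and each ridge parameter satisfy

$$
n\ge 5832\,\frac{B^2d}{\gamma\epsilon^2}\,\log\frac{2(N+2)}{\delta},\qquad 0\le\lambda\le\frac{\epsilon\gamma^{3/2}}{27B}. \tag{6}
$$

Then, with probability at least $1-\delta$,

$$
|\tilde C_i^\pi(h)-C_i^\pi(h)|\le\epsilon/3\qquad\text{for all }\pi,\ h\text{ and }0\le i\le N. \tag{7}
$$

**Theorem 3. ($\epsilon$-suboptimal safe policy)** Under the hypotheses of Theorem 2, the following holds with probability at least $1-\delta$. At every history $h$ that has a safe policy, the algorithm returns a policy $\tilde\pi$. For every $\pi^*$ safe at $h$ and every $i\in[N]$,

$$
\min\{\tilde V^{\tilde\pi}(h),V^{\tilde\pi}(h)\}\ge V^{\pi^*}(h)-\epsilon,\qquad
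\max\{\tilde C_i^{\tilde\pi}(h),C_i^{\tilde\pi}(h)\}\le\bar C_i+\epsilon. \tag{8}
$$

The risk bound also holds at any other history where a policy is returned.

*Proof.* Work on the event (7), put $\tau=\epsilon/3$, and omit $h$. A safe $\pi^*$ has $\tilde C_i^{\pi^*}\le\bar C_i+\tau$, so it is feasible for (5). Therefore

$$
V^{\tilde\pi}+\tau\ \ge\ \tilde V^{\tilde\pi}\ \ge\ \tilde V^{\pi^*}-\tau\ \ge\ V^{\pi^*}-2\tau .
$$

Any returned policy satisfies $C_i^{\tilde\pi}-\tau\le\tilde C_i^{\tilde\pi}\le\bar C_i+\tau$. ∎

**Remark.** Theorem 3 compares with [1, Theorem 4] as follows.

- *Sample size.* In [1], the features of a window are tensor products of $W$-step features, of dimensions $n_1,n_2$, with one-step features. Taking $n_1,n_2$ to bound the one-step dimensions as well, we get $d_1\le n_1^2$ and $d_2\le n_2^2$. Thus $d\le\max(n_1,n_2)^2n_3\le(n_1n_2)^2n_3$, and the cube of the logarithm becomes its first power. The range of $\lambda$ includes the regime $\lambda\to0$ of [1].
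- *Shifted operator.* Section 4.3 of [1] gives two equal expressions for the value, one through a shifted operator and one through $T$. We estimate the second, so [1, Theorem 2] is neither used nor reproved. The proof of Theorem 3 needs only (7). It therefore also gives the conditional statement of [1] for the first expression, where uniform accuracy is a hypothesis.
- *More general links.* A known link in (2) may depend on $\pi$, $h$ and $a$, because only its norm is used. To let a fitted link depend on $a$, replace $\phi^H(h)$ by $x$ in the definition of $z$ and in (2) and (4). Then $d=d_1d_2n_3$, which is still at most $(n_1n_2)^2n_3$.
- *Ergodic data.* Ergodicity is mentioned in [1], although its concentration bounds use independence. For stationary ergodic windows with the same marginal law, the ergodic theorem replaces Lemma 2 below and gives (8) almost surely for all large $n$.

### 5.3 Details of the Algorithm

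Nothing in this subsection is needed for Theorem 3. Its proofs are in Appendix B.

In [1], the policy is selected through the Lagrangian

$$
J(\pi,\eta)=\tilde V^\pi(h)-\sum_{i=1}^N\eta_i\big(\tilde C_i^\pi(h)-\bar C_i\big)^+ .
$$

Maximizing $\inf_{\eta\ge0}J$ is problem (5) with the tolerance $\epsilon/3$ removed. We call this the *exact-threshold problem*. It is not sufficient in general.

**Proposition 1. (A tolerance is needed)** There is a system satisfying Assumptions 1–3 in which, with probability tending to $1/2$ as $n\to\infty$, the exact-threshold problem is feasible and its solution has $\tilde V^{\tilde\pi}=V^{\tilde\pi}=V^{\pi^*}-1$.

The original thresholds can be kept if there is a strictly safe policy, or if the multipliers are bounded.

**Proposition 2. (Unchanged thresholds)** Suppose all estimates (4) have error at most $\tau$. Let $0<\epsilon\le B$, $N\ge1$, and let $\pi^*$ be safe at $h$. Then (8) holds in either of the following cases.

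1. The class $\Pi$ is closed under mixtures, some policy has $C_i^\pi(h)\le\bar C_i-\zeta$ for all $i\in[N]$ with $\zeta>0$, and $(3+2B/\zeta)\tau\le\epsilon$. The policy $\tilde\pi$ is feasible and $\tau$-optimal for the exact-threshold problem.
2. With $\Lambda=4B/\epsilon$, we have $(N\Lambda+3)\tau\le\epsilon$. The policy $\tilde\pi$ maximizes $\min_{\eta\in[0,\Lambda]^N}J(\pi,\eta)$ to within $\tau$.

Both cases have polynomial sample complexity, by Theorem 2 with $3\tau$ in place of $\epsilon$.

Finally, the factor $\gamma^{-1}\epsilon^{-2}$ in (6) cannot be avoided.

**Proposition 3. (Lower bound)** Let $m\ge23$, $0<\gamma\le1/(3m)$ and $0<\epsilon\le1/8$. There is a family of systems satisfying Assumptions 1–3, with $d_1=d_2=1$, $n_3=m+1$ and $B=\sqrt2$, with the following property. Suppose that in each of them a learner achieves $V^{\tilde\pi}(h)\ge V^{\pi^*}(h)-\epsilon$ for all $h$ with probability at least $1/2$. Then $n\ge m/(4096\,\gamma\epsilon^2)$.

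## 6 Conclusion

The safe-policy guarantee for kernel PSRs follows from the normal equation, one tail bound, and the feasibility of an optimal safe policy in the relaxed empirical problem. For fixed confidence and a fixed number of constraints, the dependence $n_3/(\gamma\epsilon^2)$ is optimal. Like [1, Theorem 4], the result concerns a solution of the empirical problem. It does not assert that a particular gradient method finds one.

## Appendix A. Main Proof

### A.1 Proofs of the Error Bounds

*Proof of Theorem 1.* Put $\Sigma=\mathbb E[xx^*]$, $D=d/\gamma$ and $\beta=\alpha/3$. Define

$$
\xi=y-Tx,\qquad w=\Sigma^{-1}x,\qquad Z=\begin{pmatrix}\xi\\ x\end{pmatrix}w^* .
$$

The noise satisfies $\|\xi\|\le2$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\|\xi\|^2\mid x]\le1$. Also $\|w\|\le1/\gamma\le D$ and $\mathbb E\|w\|^2=\operatorname{tr}\Sigma^{-1}\le D$. Hence

$$
\mathbb EZ=\begin{pmatrix}0\\ I\end{pmatrix},\qquad \|Z\|\le3D,\qquad \mathbb E\|Z\|^2\le2D .
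$$

The two blocks of $\tilde{\mathbb E}Z-\mathbb EZ$ are $M_1=\tilde{\mathbb E}[\xi w^*]$ and $M_2=\tilde{\mathbb E}[xw^*]-I$. By Lemma 2, both have norm at most $\beta$ outside an event of probability at most $2e^{-n\beta^2/(8D)}$, which is the stated bound.

Let $\Delta=\tilde T-T$, so that $y-\tilde Tx=\xi-\Delta x$. Multiplying (3) on the right by $\Sigma^{-1}$ and rearranging gives

$$
\Delta\,(I+\lambda\Sigma^{-1})=M_1-\Delta M_2-\lambda T\Sigma^{-1}. \tag{9}
$$

The left side has norm at least $\|\Delta\|$, since $I+\lambda\Sigma^{-1}\succeq I$. Because $\gamma\|T\|^2\le\mathbb E\|Tx\|^2\le1$, the last term has norm at most $\lambda\gamma^{-3/2}\le\beta$. As $\beta\le1/3$, we obtain $\|\Delta\|\le2\beta+\|\Delta\|/3$. Thus $\|\Delta\|\le3\beta=\alpha$. ∎

*Proof of Theorem 2.* Take $\alpha=\epsilon/(9B)$ and note that $5832=72\cdot9^2$. Apply Theorem 1 to $(x,y)$. For fitted links, apply it also to each pair $(z,R_i/B)$, which is allowed because Assumption 2(b) gives $\mathbb E[R_i\mid z]=g_iz$. By (6) and a union bound over at most $N+2$ regressions, with probability at least $1-\delta$,

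$$
\|\tilde T-T\|\le\alpha,\qquad \|\tilde g_i-g_i\|\le B\alpha\quad(0\le i\le N).
$$

For every $(h,a)$, the integrands in (2) and (4) then differ by at most

$$
\|\tilde g_i-g_i\|\,\|\tilde Tx\|+\|g_i\|\,\|(\tilde T-T)x\|\le B\alpha(1+\alpha)+B\alpha\le\epsilon/3 .
$$

Averaging over $a\sim\pi(h)$ proves (7). ∎

### A.2 Technical Details

**Lemma 2. (Tail bound for a sample mean)** Let $Z_1,\dots,Z_n$ be independent copies of a random matrix $Z$ with $\|Z\|\le3D$ and $\mathbb E\|Z\|^2\le2D$. For $0<\beta\le1/3$,

$$
\mathbb P\big(\|\tilde{\mathbb E}Z-\mathbb EZ\|>\beta\big)\le2e^{-n\beta^2/(8D)}.
$$

*Proof.* Take $u,v$ with $\|u\|=p$ and $\|v\|=q\le1$, and write $\langle u,v\rangle=\kappa pq$ with $|\kappa|\le1$. Then

$$
\|u+v\|^2=\tfrac{1+\kappa}2(p+q)^2+\tfrac{1-\kappa}2(p-q)^2 .
$$

The function $\cosh\sqrt b=\sum_j b^j/(2j)!$ is convex for $b\ge0$. Therefore

$$
\begin{aligned}
\cosh\|u+v\|&\le\cosh p\cosh q+\kappa\sinh p\sinh q\\
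&\le(e^q-q)\cosh p+\kappa q\sinh p\\
&\le(1+q^2)\cosh p+\frac{\sinh p}{p}\langle u,v\rangle .
\end{aligned} \tag{10}
$$

The second line uses $\kappa\sinh p\,(\sinh q-q)\le\cosh p\,(\sinh q-q)$, and the third uses $e^q\le1+q+q^2$ on $[0,1]$. The final term is zero when $p=0$.

The variables $v_k=\frac{\beta}{4D}(Z_k-\mathbb EZ)$ are independent and centered, with $\|v_k\|\le1$ and $\mathbb E\|v_k\|^2\le\beta^2/(8D)$. Apply (10) with $u=v_1+\dots+v_{k-1}$ and $v=v_k$. The inner product term has mean zero, so induction gives

$$
\mathbb E\cosh\|v_1+\dots+v_n\|\le e^{n\beta^2/(8D)} .
$$

On the event in the lemma, this hyperbolic cosine is at least $\frac12e^{n\beta^2/(4D)}$. Markov's inequality completes the proof. ∎

## Appendix B. Proofs for Section 5.3

*Proof of Proposition 1.* Take one history, a one-step window, observed states, one-hot features and known links. There are two actions, sampled with equal probability. Action 0 leads to a state with reward 0 and risk 0. Action 1 leads to one of two equally likely states, each with reward 1, whose risks are $+1$ and $-1$. The threshold is 0, so action 1 is safe and $V^{\pi^*}=1$.

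With probability tending to $1/2$, both actions are sampled and risk $+1$ occurs more often than risk $-1$. For any $\lambda\ge0$, action 0 then has estimated reward and risk 0, while action 1 has positive estimated risk. The only feasible policy always plays action 0. ∎

*Proof of Proposition 2.* We omit $h$ and use $|V^\pi|\le B$ from Lemma 1.

In case 1, mix $\pi^*$ with the strictly safe policy, giving the latter weight $\tau/\zeta\le1/2$. The mixture has true risks at most $\bar C_i-\tau$, so it is feasible for the exact-threshold problem. Its value is at least $V^{\pi^*}-2B\tau/\zeta$. Hence

$$
\tilde V^{\tilde\pi}\ge V^{\pi^*}-(2+2B/\zeta)\tau\ge V^{\pi^*}-\epsilon+\tau .
$$

Together with $\tilde C_i^{\tilde\pi}\le\bar C_i$, this gives (8).

In case 2, the minimum is attained when every $\eta_i=\Lambda$. Call it $J(\pi)$. Then

$$
\tilde V^{\tilde\pi}\ge J(\tilde\pi)\ge J(\pi^*)-\tau\ge V^{\pi^*}-(N\Lambda+2)\tau\ge V^{\pi^*}-\epsilon+\tau,
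$$

which gives both value bounds. It also gives

$$
\Lambda\big(\tilde C_i^{\tilde\pi}-\bar C_i\big)^+\le\tilde V^{\tilde\pi}-J(\tilde\pi)\le2B+\epsilon\le3B .
$$

So $\tilde C_i^{\tilde\pi}\le\bar C_i+3\epsilon/4$. Since $\tau\le\epsilon/7$, both risk bounds follow. ∎

*Proof of Proposition 3.* We use the standard packing method [14]. Let the histories be the points of $\{-1,0,1\}^m/\sqrt m$, with $\phi^H(h)=(1,h)/\sqrt2$. In the data, $h$ is uniform with probability $3m\gamma$ and is zero otherwise. The window has one step, and the sampled action $a\in\{\pm1\}$ is uniform and independent of $h$. The state $s=o\in\{\pm1\}$ is observed and equals the reward. Actions, states and observations are their own features. All risks and thresholds are zero, and all policies are allowed.

For $\sigma\in\{\pm1\}^m$, define system $\sigma$ by

$$
\mathbb E[o\mid h,do(a)]=a\,\mu_\sigma(h),\qquad \mu_\sigma(h)=8\epsilon\langle\sigma,h\rangle/\sqrt m .
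$$

This mean is linear in $x$, and $\mathbb E[xx^*]=\mathbb E[zz^*]=\operatorname{diag}(1/2,\gamma I)$. The assumptions hold with $L=(\sqrt2,0,\dots,0)$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Greedy selection therefore gives a set $\mathcal P$ of at least $e^{m/8}$ sign vectors at mutual distance at least $m/4$. For distinct $\sigma,\sigma'\in\mathcal P$, the history $h=(\sigma-\sigma')/(2\sqrt m)$ has $\mu_\sigma(h)=-\mu_{\sigma'}(h)\ge2\epsilon$. At this history, the suboptimalities of any policy in the two systems sum to at least $4\epsilon$. A successful learner thus identifies $\sigma$ within $\mathcal P$.

Let $Q$ be the law of the data when $o$ is a fair sign. A sign of mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. So each data law has divergence at most $n\,\mathbb E\mu_\sigma(h)^2=128n\gamma\epsilon^2$ from $Q$.

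Fano's inequality states that, among $M$ equally likely laws within divergence $b$ of a common law, the true one is identified with probability at most $(b+\log2)/\log M$. Success probability $1/2$ therefore requires

$$
128n\gamma\epsilon^2\ge m/16-\log2\ge m/32 ,
$$

which is the stated bound. ∎
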